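\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Sharp strong subadditivity for covariance matrices,\\ its converse and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the strong subadditivity inequality of Adesso and Simon for the log-determinant of covariance matrices, and prove a converse to the sharpened form. For every tripartite state of finitely many bosonic modes with finite second moments, the inequality is shown to follow from an eigenvalue interlacing law. The law bounds the gap in the inequality from below and from above in terms of the global symplectic spectrum, and both bounds are attained for every spectrum. It depends on a real parameter. The resulting one-parameter family of matrix inequalities is necessary and sufficient for two covariance matrices $V_{AB}$ and $V_{BC}$, agreeing on $B$, to be marginals of a tripartite one. The same method gives an exact criterion for $k$-extendibility of bipartite Gaussian states, for all $k$ and any number of modes, as an explicit norm maximised over one angle. For $k=\infty$ this is a necessary and sufficient separability test for such states, in which the sign flip of partial transposition is replaced by an arbitrary phase.
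\end{abstract}

\section{Introduction}

Much of information theory, classical and quantum, rests on a few inequalities that restrict how uncertainty can be shared among the parts of a system. The most widely used is \emph{strong subadditivity} (SSA) \cite{LiebRuskai}. For the von Neumann entropy $\cH$ of a tripartite system, one of its forms is
\begin{equation}\label{SSA}
\cH_{AB}+\cH_{BC}-\cH_A-\cH_C\ge 0\,.
\end{equation}
Only the reduced states on $AB$ and $BC$ enter here. The inequality is thus a test that two states must pass in order to be marginals of a common one, although passing it is not enough in general \cite{Carlen}.

In continuous variable systems the most accessible data are the second moments, collected in the covariance matrix (CM) $V$. Following earlier work on Gaussian states \cite{Renyi,Gross}, Adesso and Simon \cite{AS} proved that $\cM=\log\det V$ obeys
\begin{equation}\label{SSALog}
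\cM_{AB}+\cM_{BC}-\cM_A-\cM_C\ge 0
\end{equation}
for every tripartite CM, and deduced a monogamy law for Einstein-Podolsky-Rosen steering. Lami, Hirche, Adesso and Winter lifted (\ref{SSALog}) to a matrix inequality between Schur complements \cite{Schur}, and found remainder terms based on recovery maps and on entanglement \cite{Recover}. More recent work describes the cone generated by the log-determinants of pure Gaussian states \cite{Sun}, and counts the parties that can steer a multimode system \cite{Chakrabarty}. The compatibility of overlapping Gaussian marginals has been reduced to the existence of a Gaussian joint state \cite{Haapasalo}, which leaves a search over the missing block of the CM.

In this Letter we derive (\ref{SSALog}), and its matrix form in \cite{Schur}, from a stronger interlacing law with a real parameter $t$. The law gives the exact range of the left-hand side of (\ref{SSALog}) for every global symplectic spectrum (Theorem~\ref{T1}). We then prove a converse: two overlapping CMs are compatible if and only if they obey the associated matrix inequality for all $t$ (Theorem~\ref{T2}). We show by example that neither the inequality of \cite{Schur} nor (\ref{SSA}) has this property. Finally, we pass from two partners of $B$ to $k$ identical ones, and obtain an exact criterion for $k$-extendibility and separability of bipartite Gaussian states (Theorem~\ref{T3}). An analytic condition for $k$-extendibility was known when the extended party has one mode, and the general case was posed as an open problem in \cite{Extend}.

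The closest precedent for our converse is due to Yamaguchi and Tajima \cite{YT}, who characterised convertibility between Gaussian shift models by a one-parameter family of quantum Fisher information matrices. Purification turns the compatibility of two marginals into a conversion problem. Theorem~\ref{T2} should therefore be seen as the counterpart of their result for marginals, and we expect that it can also be reached along that route. Our proof uses instead an interpolation lemma for Hermitian forms, which covers the $k$-party problem as well.

\section{Continuous variable systems and conditional covariance matrices}

Consider $n$ modes with canonical operators $R=(q_1,p_1,\ldots,q_n,p_n)^T$. All states are taken to have finite second moments and, without loss of generality, zero mean. The CM of a state $\rho$ has entries $V_{jk}=\tr[\rho(R_jR_k+R_kR_j)]$. Put
\[
\omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Omega=\omega^{\oplus n},\qquad J=i\Omega\,.
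\]
The matrix $J$ is Hermitian, with $J^2=\id$ and $\bar J=-J$. A real symmetric matrix $V$ is a CM iff it obeys the \emph{bona fide} condition \cite{Simon94}
\begin{equation}\label{bonafide}
V\ge \pm J\,,
\end{equation}
where the two signs are equivalent by complex conjugation. Every CM is positive definite and belongs to exactly one Gaussian state. The eigenvalues of $JV$ are $\pm\nu_j$, where $1\le\nu_1\le\dots\le\nu_n$ are the symplectic eigenvalues of $V$.

Subscripts will denote principal blocks, and we write $P[x]=x^\dagger Px$. For a Hermitian $P\ge0$, the Schur complement $P_{B|A}$ of $P_A$ in $P_{AB}$ is defined by
\begin{equation}\label{schur}
P_{B|A}[x_B]=\min_{x_A}P_{AB}[x_A\oplus x_B]\,.
\end{equation}
It is real when $P$ is. For $P>0$ one has $\det P_{B|A}=\det P_{AB}/\det P_A$, and $(P_{B|A})^{-1}$ is the $B$ block of $(P_{AB})^{-1}$. Using the last fact twice, we find for any $P>0$ on $ABC$ that
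\begin{equation}\label{dual}
(P^{-1})_{B|A}=(P_{B|C})^{-1}.
\end{equation}
Indeed, the inverse of the left-hand side is the $B$ block of $[(P^{-1})_{AB}]^{-1}=P_{AB|C}$.

By (\ref{bonafide}), $V+tJ>0$ whenever $-1<t<1$. For such $t$ we define the conditional CMs
\[
V_{B|A}(t)=(V+tJ)_{B|A}\,,\qquad V_{B|C}(t)=(V+tJ)_{B|C}\,,
\]
and the matrix
\begin{equation}\label{Lambda}
\Lambda(t)=J_B\,V_{B|C}(-t)\,J_B\,V_{B|A}(t)\,.
\end{equation}
This matrix depends only on $V_{AB}$ and $V_{BC}$. As a product of two positive definite matrices, it has positive eigenvalues $\lambda_1(t)\le\dots\le\lambda_{2n_B}(t)$, where $n_B$ is the number of modes of $B$. The left-hand side of (\ref{SSALog}) equals $\log\det\Lambda(0)$, and the matrix inequality of \cite{Schur} states that $\lambda_1(0)\ge1$.

\section{Sharp strong subadditivity for log-determinant and its converse}

Let $n=n_A+n_B+n_C$ modes be divided among three parties. Our two main results are the following.

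\begin{thm}[Interlacing form of SSA]\label{T1}
Let $V_{ABC}$ be a CM with symplectic eigenvalues $\nu_1\le\dots\le\nu_n$. For all $-1<t<1$ and $j=1,\ldots,n_B$,
\begin{equation}\label{interlace}
\nu_j^2-t^2\le\lambda_{2j-1}(t)\le\lambda_{2j}(t)\le\nu_{j+n-n_B}^2-t^2 .
\end{equation}
In particular,
\begin{equation}\label{sharp}
4\sum_{j=1}^{n_B}\log\nu_j\ \le\ \cM_{AB}+\cM_{BC}-\cM_A-\cM_C\ \le\ 4\sum_{j=n-n_B+1}^{n}\log\nu_j\,.
\end{equation}
For any prescribed mode numbers and symplectic spectrum, every value allowed by (\ref{sharp}) is attained. Moreover, the attainable spectra of $\Lambda(0)$ are dense among the nondecreasing lists that obey (\ref{interlace}) at $t=0$.
\end{thm}

\begin{thm}[Converse to SSA]\label{T2}
Let $V_{AB}$ and $V_{BC}$ be CMs with the same block $V_B$. They are marginals of a CM $V_{ABC}$ if and only if $\lambda_1(t)\ge1-t^2$ for all $-1<t<1$, that is,
\begin{equation}\label{criterion}
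V_{B|A}(t)\ \ge\ (1-t^2)\,J_B\,V_{B|C}(-t)^{-1}J_B\qquad\text{for all } -1<t<1\,.
\end{equation}
\end{thm}

Each proof needs one lemma. The first is Cauchy's interlacing theorem for a pair of matrices.

\begin{lemma}\label{lem1}
Let $G,N$ be positive definite, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $N^{-1}G$. Form $G',N'$ from $G,N$ either by deleting the same $m$ rows and columns, or by taking Schur complements of the same $m\times m$ principal block. Then the ordered eigenvalues of $N'^{-1}G'$ obey $\mu_j\le\mu_j'\le\mu_{j+m}$.
\end{lemma}

\begin{proof}
For deletion, apply the Courant-Fischer principle to the quotient $G[x]/N[x]$. For Schur complements, the pair $(N'^{-1},G'^{-1})$ arises by deletion from $(N^{-1},G^{-1})$. Replacing $(G,N)$ by $(N^{-1},G^{-1})$ does not change the eigenvalues in question, so the first case applies.
\end{proof}

The second lemma decides when a Hermitian form fits above two given forms and below two others. Its mechanism is known in operator theory. The case used in Section~\ref{secapp} amounts to the complete contractivity of contractions on the two-dimensional space $\ell^\infty_2$, combined with Wittstock's decomposition theorem (see \cite{Paulsen} for background). A related splitting of bilinear forms appears in \cite{HM}. We give a direct proof.

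\begin{lemma}\label{lem2}
Let $E_1,E_2$ be subspaces with $E_1+E_2=\mathbb{C}^d$. Let $L_1,L_2$ be Hermitian forms on $\mathbb{C}^d$, and let $U_j$ be a Hermitian form on $E_j$. There is a Hermitian form $X$ such that
\[
X\ge L_1,\qquad X\ge L_2,\qquad X|_{E_1}\le U_1,\qquad X|_{E_2}\le U_2
\]
if and only if
\begin{equation}\label{para}
U_1[x]+U_2[y]\ge L_1[\alpha x+\beta y]+L_2[\beta x-\alpha y]
\end{equation}
for all $x\in E_1$, $y\in E_2$ and all $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$.
\end{lemma}

\begin{proof}
Necessity follows from the identity $X[x]+X[y]=X[\alpha x+\beta y]+X[\beta x-\alpha y]$.

Assume now (\ref{para}), and fix $\varepsilon>0$. We claim that for some Hermitian $X$ the four forms
\[
X-L_1,\qquad X-L_2,\qquad U_1+\varepsilon\id-X|_{E_1},\qquad U_2+\varepsilon\id-X|_{E_2}
\]
are positive definite. Suppose not. A hyperplane then separates the affine space of these quadruples from the open cone of positive definite quadruples. Hence there are matrices $Z_1,Z_2,W_1,W_2\ge0$, not all zero and with $W_j$ supported in $E_j$, whose trace pairing with the quadruple is nonpositive for every $X$. Since $X$ is arbitrary, this means that
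\begin{gather}
Z_1+Z_2=W_1+W_2=:T\ne0\,,\nonumber\\
\Phi:=\sum_{j=1}^2\big(\tr W_jU_j-\tr Z_jL_j\big)\le-\varepsilon\tr T<0\,.\label{Phi}
\end{gather}
Write $T=FF^\dagger$ with $F$ injective. There are matrices $0\le P,Q\le\id$ with
\[
Z_1=FPF^\dagger,\quad Z_2=F(\id-P)F^\dagger,\quad W_1=FQF^\dagger,\quad W_2=F(\id-Q)F^\dagger,
\]
and $F$ maps the ranges of $Q$ and $\id-Q$ into $E_1$ and $E_2$, respectively.

For $0<r<1$, let $P_r$ and $Q_r$ be the spectral projections of $P$ and $Q$ on the eigenvalues greater than $r$. The ranges of $Q_r$ and $\id-Q_r$ lie in those of $Q$ and $\id-Q$. Also $(P,Q)=\int_0^1(P_r,Q_r)\,dr$, and $\Phi$ is affine in $(P,Q)$. We may therefore assume that $P$ and $Q$ are projections, while keeping $\Phi<0$.

By Jordan's theorem on two projections \cite{Halmos}, the space splits orthogonally into irreducible common invariant subspaces of dimension one or two. A two-dimensional summand has an orthonormal basis $e,f$ in which $Q$, $\id-Q$, $P$ and $\id-P$ project on $e$, $f$, $\alpha e+\beta f$ and $\beta e-\alpha f$, with $\alpha,\beta>0$. Its contribution to $\Phi$ is nonnegative, by (\ref{para}) with $x=Fe$ and $y=Ff$. A one-dimensional summand contributes $U_j[v]-L_l[v]$ for some $j,l$ and some $v\in E_j$. This is nonnegative by (\ref{para}) with $\alpha\beta=0$ and one of $x,y$ equal to zero. So $\Phi\ge0$, a contradiction which proves the claim.

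Let $X_\varepsilon$ be the form so obtained. For $\varepsilon\le1$ the positive forms $X_\varepsilon-L_1$ are uniformly bounded on $E_1$ and on $E_2$, hence on $E_1+E_2$. Any limit point of $X_\varepsilon$ as $\varepsilon\to0$ has the required properties.
\end{proof}

We can now prove both theorems.

\begin{proof}[Proof (of Theorem~\ref{T1})]
Set $G=V+tJ$ and $N=J(V-tJ)^{-1}J$. Then
\[
N^{-1}G=(JV-t)(JV+t)=(JV)^2-t^2
\]
has the eigenvalues $\nu_j^2-t^2$, each taken twice. As $J$ is block diagonal, (\ref{dual}) gives $N_{B|A}=J_BV_{B|C}(-t)^{-1}J_B$, so that $\Lambda(t)=(N_{B|A})^{-1}G_{B|A}$. We apply Lemma~\ref{lem1} twice, first deleting $C$ and then taking the Schur complement of $A$. This removes $2(n-n_B)$ dimensions and yields (\ref{interlace}). Taking the product at $t=0$ gives (\ref{sharp}).

The two ends of (\ref{sharp}) are attained by products of thermal modes in which $B$ holds the $n_B$ smallest, or the $n_B$ largest, symplectic eigenvalues. Intermediate values are attained because the CMs with a given spectrum form one orbit of the connected group $\mathrm{Sp}(2n,\mathbb{R})$.

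It remains to prove density. Let $D=\diag(\nu_1^2,\ldots,\nu_n^2)$, and let $S$ be a real invertible $n\times n$ matrix whose columns are labelled by the modes. Put $P=S^TDS$ and $Q=S^TS$. Listing all positions before all momenta, $V=P\oplus Q^{-1}$ is a CM with the prescribed spectrum. By (\ref{dual}),
\[
\Lambda(0)=(Q_{B|A})^{-1}P_{B|A}\ \oplus\ P_{B|C}(Q_{B|C})^{-1}.
\]
Let $F_1\subset F_2$ be the spans of the columns in $A$ and in $AB$. The spectrum of the first summand depends only on this pair of subspaces, since a change of adapted basis acts on both Schur complements by the same congruence. Likewise, the spectrum of the second depends only on the spans $F_1'\subset F_2'$ of the columns in $C$ and in $BC$. Both dependences are continuous.

Split a list obeying (\ref{interlace}) at $t=0$ into its odd and its even entries. Each half is a nondecreasing list $\mu$ with $\nu_j^2\le\mu_j\le\nu_{j+n-n_B}^2$. We use the theorem of Fan and Pall \cite{FanPall}: every list that obeys Cauchy's interlacing inequalities with the spectrum of a real symmetric matrix is the spectrum of a compression of that matrix to a real subspace. Choose an $n_B$-dimensional subspace on which $D$ compresses to spectrum $\mu$. Let $F_2$ be any $(n_A+n_B)$-dimensional subspace containing it, and let $D_2$ be the compression of $D$ to $F_2$. Then $\mu$ interlaces the spectrum of $D_2$, so the reciprocals $1/\mu_j$ interlace that of $D_2^{-1}$. They are therefore the spectrum of the compression of $D_2^{-1}$ to some subspace of $F_2$. Let $F_1$ be the orthogonal complement of this subspace in $F_2$. In an adapted orthonormal basis, $Q_{B|A}=\id$ and $P_{B|A}$ has spectrum $\mu$.

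Choose $F_1\subset F_2$ in this way for the odd entries, and $F_1'\subset F_2'$ similarly for the even ones. After an arbitrarily small perturbation the two pairs are in general position, $F_1\oplus F_2'=F_1'\oplus F_2=\mathbb{R}^n$. Bases of $F_1$, $F_2\cap F_2'$ and $F_1'$ then form the columns of an invertible $S$ that realises both pairs at once.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{T2})]
Necessity follows from (\ref{interlace}), because $\nu_1\ge1$. For sufficiency, let $E_1,E_2\subset\mathbb{C}^{2n}$ be the coordinate subspaces of $AB$ and $BC$. We apply Lemma~\ref{lem2} with
\[
L_1=-J,\qquad L_2=J,\qquad U_1=V_{AB},\qquad U_2=V_{BC}\,.
\]
Put $t=\alpha^2-\beta^2$, so that $2\alpha\beta=\sqrt{1-t^2}$. Condition (\ref{para}) becomes
\begin{equation}\label{form}
(V_{AB}+tJ_{AB})[x]+(V_{BC}-tJ_{BC})[y]+2\sqrt{1-t^2}\,\re\big(x_B^\dagger J_By_B\big)\ge0\,.
\end{equation}
For $t=\pm1$ this holds by (\ref{bonafide}). For $|t|<1$, minimising over $x_A$, $y_C$ and then $y_B$ turns it into (\ref{criterion}). The lemma thus provides a Hermitian $X\ge\pm J$ with $X_{AB}\le V_{AB}$ and $X_{BC}\le V_{BC}$. These constraints are convex and invariant under complex conjugation, so we may take $X$ real.

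The real matrices $Y_{AB}=V_{AB}-X_{AB}$ and $Y_{BC}=V_{BC}-X_{BC}$ are positive semidefinite and share the block $Y_B$. Call their off-diagonal blocks $Y_1$ (rows in $A$, columns in $B$) and $Y_2$ (rows in $B$, columns in $C$). Complete them to a real symmetric matrix $Y$ on $ABC$ by taking $Y_1Y_B^{+}Y_2$ as the missing block, where $Y_B^+$ is the pseudoinverse. The generalised Schur complement of $Y_B$ in $Y$ is then $Y_{A|B}\oplus Y_{C|B}\ge0$, and the ranges of $Y_1^T$ and $Y_2$ lie in that of $Y_B$. Hence $Y\ge0$. The matrix $V_{ABC}=X+Y$ obeys (\ref{bonafide}) and has the required marginals.
\end{proof}

Some remarks are in order. First, applying the inequality of \cite{Schur} to $V/\nu_1$ gives the remainder $4n_B\log\nu_1$. The lower bound in (\ref{sharp}) is strictly larger unless $\nu_1=\nu_{n_B}$, and no bound depending only on the mode numbers and the global spectrum can improve on it.

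Second, Theorem~\ref{T2} shows that every constraint on $V_{AB}$ and $V_{BC}$ valid for all tripartite states is a consequence of (\ref{criterion}). It also solves the marginal problem for two overlapping Gaussian states. The CM of any joint state is a completion of the two given CMs, and the Gaussian state of any completion is a joint state. For non-Gaussian marginals, (\ref{criterion}) remains a necessary condition.

Third, the proof of Theorem~\ref{T1} identifies the states that saturate (\ref{SSALog}); see \cite{Recover} for other characterisations. At $t=0$ we have $G\ge N$, and saturation means $G_{B|A}=N_{B|A}$. Let $x$, supported on $AB$, be a minimiser in (\ref{schur}) for $G=V$, so that $(Gx)_A=0$. Then
\[
G_{B|A}[x_B]=G[x]\ge N[x]\ge N_{B|A}[x_B]\,,
\]
with equality throughout iff $(G-N)x=0$. In normal-mode coordinates $G-N=\bigoplus_j(\nu_j-\nu_j^{-1})\id$. The operators $x^TR$ are the errors of the best linear estimates of the quadratures of $B$ from those of $A$. A state, Gaussian or not, therefore saturates (\ref{SSALog}) iff all these errors involve only normal modes with $\nu_j=1$.

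\section{Comparisons with the von Neumann entropy}

For Gaussian states, the parameter $t$ links the log-determinant to the von Neumann entropy. The latter equals $\sum_jh(\nu_j)$ \cite{HolevoWerner}, where
\begin{equation}\label{h}
h(\nu)=\frac{\nu+1}{2}\log\frac{\nu+1}{2}-\frac{\nu-1}{2}\log\frac{\nu-1}{2}
=\frac12\int_0^1\log\frac{\nu^2-t^2}{1-t^2}\,dt\,.
\end{equation}
The second equality is an elementary integration. See \cite{Rubboli} for integral representations of Gaussian entropies, and \cite{AHP} for the use of such representations in proofs of SSA.

\begin{prop}[Sharp SSA for the entropy of Gaussian states]\label{P1}
For a tripartite Gaussian state with symplectic eigenvalues $\nu_1\le\dots\le\nu_n$,
\[
2\sum_{j=1}^{n_B}h(\nu_j)\ \le\ \cH_{AB}+\cH_{BC}-\cH_A-\cH_C\ \le\ 2\sum_{j=n-n_B+1}^{n}h(\nu_j)\,,
\]
and both bounds are attained for every spectrum.
\end{prop}

\begin{proof}
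For any CM, $\det(V\pm tJ)$ is the product of $\nu^2-t^2$ over its symplectic eigenvalues. Applying this and (\ref{h}) to the four marginals gives
\begin{equation}\label{average}
\cH_{AB}+\cH_{BC}-\cH_A-\cH_C=\frac12\int_0^1\sum_{j=1}^{2n_B}\log\frac{\lambda_j(t)}{1-t^2}\,dt\,.
\end{equation}
Now insert (\ref{interlace}) and use (\ref{h}) again. Products of thermal modes attain the bounds, as before.
\end{proof}

Formula (\ref{average}) holds for any two Gaussian states that agree on $B$, whether or not they are compatible. It shows that (\ref{SSA}) tests only an average over $t$, whereas (\ref{SSALog}) and its matrix form test only $t=0$. Both lose information, already with one mode per party.

\begin{prop}[No interval of $|t|$ is redundant]\label{P2}
For any $0<r<s<1$ there are two-mode CMs $V_{AB}$ and $V_{BC}$, agreeing on $B$, for which the inequality in (\ref{criterion}) fails exactly when $r<|t|<s$. They are incompatible, yet obey $\lambda_1(0)>1$ and hence (\ref{SSALog}). If $s$ is close enough to $r$, the corresponding Gaussian states also obey (\ref{SSA}).
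\end{prop}

\begin{proof}
Write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices. Let $b=\sqrt2$, $a=2b+\frac{1+rs}{r+s}$ and $c=b+2(r+s)$, and set
\[
V_{AB}=\begin{pmatrix}a\id&\sqrt2\,\sigma_z\\ \sqrt2\,\sigma_z&b\id\end{pmatrix},\qquad
V_{BC}=\begin{pmatrix}b\id&\sigma_z\\ \sigma_z&c\id\end{pmatrix}.
\]
Condition (\ref{bonafide}) reads $(b\pm1)(a\mp1)\ge2$ and $(b\pm1)(c\mp1)\ge1$. It holds because $a>2b+1$ and $c>b$. Since $\sigma_zJ_B\sigma_z=-J_B$, all factors in (\ref{Lambda}) are functions of $J_B$. The eigenvalues of $\Lambda(t)$ are thus $\ell(t)$ and $\ell(-t)$, where
\[
\ell(t)=\Big(b+t-\frac{2}{a-t}\Big)\Big(b-t-\frac1{c+t}\Big)=1-t^2+\frac{2(t+r)(t+s)}{(a-t)(c+t)}\,.
\]
This proves the claims about (\ref{criterion}) and $\lambda_1(0)$, and incompatibility follows from Theorem~\ref{T2}. The same formulas apply at $s=r$, where they make (\ref{average}) strictly positive. The last claim follows because the entropies depend continuously on $s$.
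\end{proof}

\section{Applications to extendibility and separability of multimode states}\label{secapp}

SSA limits the correlations that $B$ can share with two partners. We now ask when $B$ can share the same correlations with $k$ partners. A state $\rho_{AB}$ is \emph{$k$-extendible on $A$} if it is the marginal of a state of $A_1\cdots A_kB$ that is invariant under permutations of the $k$ copies of $A$. We let $k=\infty$ stand for separability, and set $\eta=1/k$.

We use the following result, which is Theorem~2 of \cite{Extend} for finite $k$, and Theorem~5 of \cite{Revisited} (see also \cite{WW}) for $k=\infty$. If a state with CM $V=V_{AB}$ is $k$-extendible on $A$, then there is a CM $\Delta$ on $A$ with
\begin{equation}\label{SDP}
V\ge\big[(1-\eta)\Delta+\eta J_A\big]\oplus J_B\,,
\end{equation}
and for Gaussian states this condition is also sufficient. Deciding (\ref{SDP}) is a semidefinite program in the unknown $\Delta$. For separability there is also an iterative algorithm \cite{Giedke}.

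Lemma~\ref{lem2} eliminates the unknown matrix. For complex $z$, define
\begin{equation}\label{Nz}
\cN_V(z)=\big\|V^{-1/2}\,(z\,\Omega_A\oplus\Omega_B)\,V^{-1/2}\big\|\,,
\end{equation}
where $\|\cdot\|$ is the operator norm.

\begin{thm}[Extendibility and separability of Gaussian states]\label{T3}
Let $2\le k<\infty$. A Gaussian state of $n_A+n_B$ modes with CM $V$ is $k$-extendible on $A$ if and only if
\begin{equation}\label{kext}
\max_\theta\ \cN_V\Big(\frac1k+\Big(1-\frac1k\Big)e^{i\theta}\Big)\le1\,.
\end{equation}
It is separable if and only if
\begin{equation}\label{sep}
\max_\theta\ \cN_V(e^{i\theta})\le1\,.
\end{equation}
For non-Gaussian states with CM $V$, both conditions are necessary.
\end{thm}

\begin{proof}
We treat all $k\le\infty$ together. Put $K=\eta J_A\oplus J_B$ and $K'=(1-\eta)J_A\oplus0$. We first show that (\ref{SDP}) is solvable iff some Hermitian $X$ obeys
\begin{equation}\label{split}
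X\ge\pm K,\qquad V-X\ge\pm K'.
\end{equation}
Given $\Delta$, take $X=V-[(1-\eta)\Delta\oplus0]$. Then $V-X\ge\pm K'$ and $X\ge K$, and $X\ge-K$ follows by complex conjugation. Conversely, a solution of (\ref{split}) may be taken real, since $\bar K=-K$ and $\bar K'=-K'$. Then $V-X\ge0$, and we set $(1-\eta)\Delta=(V-X)_{A|B}$. By (\ref{schur}), the real matrix $\Delta$ satisfies $\Delta\ge\pm J_A$ and $V-X\ge(1-\eta)\Delta\oplus0$. Adding $X\ge K$ gives (\ref{SDP}).

Now apply Lemma~\ref{lem2} with $E_1=E_2$ the whole space, $L_1=-K$, $L_2=K$, $U_1=V+K'$ and $U_2=V-K'$. Writing $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$, we find that (\ref{split}) is solvable iff
\begin{equation}\label{pauli}
\id\otimes V+\sigma_z\otimes K'+(\cos\theta\,\sigma_z+\sin\theta\,\sigma_x)\otimes K\ge0\qquad\text{for all }\theta\in[0,\pi]\,.
\end{equation}
A unitary on the first factor can carry the two Bloch vectors here to any other pair of unit vectors at the same angle $\theta$. For either sign, the matrix in (\ref{pauli}) is therefore unitarily equivalent to
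\[
\begin{pmatrix}V&K+e^{\pm i\theta}K'\\ K+e^{\mp i\theta}K'&V\end{pmatrix}.
\]
This is positive semidefinite iff $\|V^{-1/2}(K+e^{\pm i\theta}K')V^{-1/2}\|\le1$. Finally, $K+e^{\pm i\theta}K'=i(z\Omega_A\oplus\Omega_B)$ with $z=\eta+(1-\eta)e^{\pm i\theta}$.
\end{proof}

The function $\cN_V$ is convex, so Theorem~\ref{T3} asks whether the convex set $\{z:\cN_V(z)\le1\}$ contains the disc with centre $1/k$ and radius $1-1/k$. Several familiar tests are its restrictions to real points:
\begin{itemize}
\item $z=1$ is the uncertainty principle (\ref{bonafide});
\item $z=0$ says that $A$ cannot steer $B$ by Gaussian measurements \cite{Wiseman};
\item $z=2/k-1$ is the condition of \cite{Extend}, which is sufficient when $n_A=1$;
\item $z=-1$ is positivity of the partial transpose (PPT) \cite{Simon00}.
\end{itemize}
Every PPT entangled Gaussian state, such as that of Werner and Wolf \cite{WW}, is thus detected at some nonreal point of the unit circle.

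Up to complex conjugation, no arc of that circle can be omitted, even for $n_A=n_B=2$. To see this, fix $0<\phi<\pi$. The matrices $\Omega_0=\id\otimes\omega$ and $\Omega_1=\omega\otimes\sigma_z$ are antisymmetric and orthogonal, and they anticommute. Hence $\cos\phi\,\Omega_0+\sin\phi\,\Omega_1=O\Omega_0O^T$ for some orthogonal $O$. For $a>c>0$, let
\[
V=\begin{pmatrix}a\id&cO\\ cO^T&a\id\end{pmatrix},\qquad W=\begin{pmatrix}a&c\\c&a\end{pmatrix}.
\]
Conjugate by $\id\oplus O$, which turns $V$ into $W\otimes\id$, and pass to a basis in which $i\Omega_0=\sigma_x\otimes\id$ and $i\Omega_1=\sigma_y\otimes\id$. This gives
\[
\cN_V(e^{i\theta})=\max_\pm\big\|W^{-1/2}\diag(e^{i\theta},e^{\pm i\phi})\,W^{-1/2}\big\|\,.
\]
The two singular values of the matrix on the right have product $1/(a^2-c^2)$, and their squares add up to $2[a^2+c^2\cos(\theta\mp\phi)]/(a^2-c^2)^2$. So $\cN_V(e^{i\theta})$ attains its maximum $1/(a-c)$ only at $\theta=\pm\phi$. Fix $c/a$ and take $a-c$ slightly below $1$. The bound $\cN_V\le1$ then fails on the unit circle only on arbitrarily short arcs around $e^{\pm i\phi}$. In particular it holds at $z=\pm1$, and $V$ is the CM of a PPT entangled Gaussian state.

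\section{Conclusions}

We have strengthened the SSA inequality for the log-determinant in two ways, each optimal for the data it uses. Given the global symplectic spectrum, the interlacing law fixes the exact range of the gap in the inequality. Given two overlapping CMs, the family (\ref{criterion}) decides whether a tripartite CM exists. The lemma behind this converse also reduces $k$-extendibility and separability of bipartite Gaussian states to a maximisation over a single angle.

Our argument relies on the fact that two projections decompose into blocks of size at most two. Three projections have no such decomposition, and we have not obtained an exact criterion for three or more partners of $B$ with different marginals. It would be useful to know whether the Gaussian marginal problem for such networks still admits an explicit test with a number of parameters independent of the number of modes.

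\end{document}
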